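\documentclass[journal]{IEEEtran}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
A Logarithmic Speed Limit for Nearly Frictionless Atom Cooling with Potentials of Bounded Depth
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}

This article asks how fast the states of a one-dimensional harmonic trap can be expanded by a factor $\gamma$, when the control potential has arbitrary shape but depth at most $D$. We require that finitely many of the lowest levels be transferred with a fixed fidelity below one, and we let $\gamma\to\infty$. We prove that a time $(1-o(1))\hbar\ln\gamma/D$ is necessary, even if the potential couples the atom to an arbitrary auxiliary quantum system. The constant is sharp when such systems are allowed, and ordinary scalar potentials come within a factor $5.16$ of it. The minimum time at finite depth is therefore logarithmic in $\gamma$, whereas the transient energy of harmonic protocols suggests a linear law. The lower bound is also a quantitative form of the third law of thermodynamics.

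\end{abstract}

\section{INTRODUCTION}

Frictionless cooling lowers the frequency of a harmonic trap from $\omega_0$ to $\omega_T$ so that every level ends with the population it had at the start. The cloud expands by the factor $\gamma=\sqrt{\omega_0/\omega_T}$, and the temperature of a thermal state drops by $\gamma^2$. The process serves to prepare cold atoms \cite{Chen10a}. It is also the slowest branch of the quantum Otto refrigerator, so its duration for large $\gamma$ measures how hard it is to approach absolute zero \cite{Salamon09}.

For parabolic potentials this duration is well understood. Under the constraint $|\omega^2(t)|\leq\omega_0^2$ the optimal control is bang-bang and takes the time $(\ln\gamma+\pi/4)/\omega_0$ \cite{Stefanatos11,SL}, so the temperature can fall exponentially \cite{Hoffmann11}. Stefanatos later obtained a logarithmic time with real frequencies only, and asked whether an exponential bound holds for more general quantum systems \cite{Stefanatos17}. In these protocols the potential varies across the cloud by an amount of order $\gamma^2\hbar\omega_0$, which no trap of fixed depth can supply.

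Chen and Muga \cite{Chen10b} addressed this limitation through the time-averaged energy $\overline{E}$. Stefanatos and Li \cite{SL} showed that $\overline{E}$ is minimized by a singular control, and that the same control is time-optimal when $\overline{E}$ is prescribed. For fast processes the resulting time is proportional to $\gamma/\overline{E}^{1/2}$. If a finite depth is read as a cap on $\overline{E}$, as proposed in \cite{Chen10b} for frequency control, the cooling time grows linearly in $\gamma$.

Here we bound the depth itself, leave the shape of the potential free, and find how far this linear law can be improved. For a fixed accuracy on finitely many levels, the minimum time is of order $\hbar\ln\gamma/D$. If the potential may also act on an auxiliary system (an ancilla), such as the internal levels of the atom, the leading constant is exactly one. The lower bound assumes no regularity of the potential, so the force on the atom is unrestricted. It also assumes nothing about the ancilla. In this it differs from the bounds of \cite{Masanes17}, which depend on the bath and the available work. Bounded coupling to an ancilla was studied in \cite{Wang13}, for the different problem of cooling a finite-level system against damping. To our knowledge, neither of our two bounds was previously known.

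\section{FORMULATION OF THE PROBLEM WITH A BOUND ON THE DEPTH}

We use units in which $\hbar$, $\omega_0$ and the mass equal one, and write $p=-i\partial_x$ and $H_0=p^2/2$. The eigenfunctions of the initial trap are the Hermite functions $\varphi_n$. Those of the final trap are $\varphi_n^\gamma(x)=\gamma^{-1/2}\varphi_n(x/\gamma)$. The two traps serve only to define the initial and target states.

Let $\mathcal{A}$ be a separable Hilbert space, the ancilla, with a fixed unit vector $e_0$. For $0<t<T$ the state $\psi(t)\in L^2(\mathbb{R};\mathcal{A})$ obeys
\begin{equation}
\label{Schrodinger}
i\partial_t\psi=\left[H_0+V(t,x)\right]\psi,\qquad 0\leq V(t,x)\leq D.
\end{equation}
An admissible control is any strongly measurable family of self-adjoint operators $V(t,x)$ on $\mathcal{A}$ with these bounds. The Dyson series defines its unitary propagator $U$ over $[0,T]$. Ordinary scalar potentials correspond to $\mathcal{A}=\mathbb{C}$. The probability that level $n$ is transferred correctly is
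\begin{equation}
P_n=\left\|\int\varphi_n^\gamma(x)\,[U(\varphi_ne_0)](x)\,dx\right\|_{\mathcal{A}}^2.
\end{equation}

The ancilla may have a Hamiltonian of its own, of any size, since passing to the interaction picture removes it and preserves the bounds on $V$. Mixed ancilla states are covered by purification. Thus (\ref{Schrodinger}) describes any refrigerator that acts on the atom through a bounded function of its position.

\begin{problem}
\label{problem1}
Given $D>0$, an integer $N\geq0$ and $0<\varepsilon<1$, find the infimum of the times $T$ for which some admissible control gives $P_n\geq1-\varepsilon$ for all $n\leq N$. We denote it by $T_{\rm sc}(\gamma)$ for scalar potentials, and by $T_{\rm anc}(\gamma)$ when the ancilla may be chosen freely.
\end{problem}

\section{ASYMPTOTIC SOLUTION}

\begin{theorem}
\label{main}
For fixed $D$, $N$ and $\varepsilon$, as $\gamma\to\infty$,
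\begin{gather}
T_{\rm anc}(\gamma)=(1+o(1))\frac{\ln\gamma}{D},\\
T_{\rm anc}(\gamma)\leq T_{\rm sc}(\gamma)\leq(C_0+o(1))\frac{\ln\gamma}{D},
\end{gather}
where $C_0=2\pi/\int_0^\pi y^{-1}\sin^2y\,dy=5.155\ldots$ Every leading constant greater than one is achieved with a finite-dimensional ancilla that does not depend on $\gamma$.
\end{theorem}

For example, when $\gamma$ is large, a scalar potential of depth $5.2\,\hbar\omega_0$ meets the requirement of Problem \ref{problem1} before the bang-bang protocol of \cite{Stefanatos11,SL} has finished. We first prove the lower bound and then construct the controls.

\subsection{Lower Bound}

Cooling concentrates the momentum near zero, and we measure this by a negative moment.

\begin{theorem}
\label{thirdlaw}
Let $0<q<1$ and $\Lambda>qD/\sqrt{1-q^2}$. There is $C=C(q,\Lambda,D)$ such that, for every ancilla, every admissible control and every normalized initial state with $\mathcal{E}=\|x\psi(0)\|^2+\|p\psi(0)\|^2<\infty$,
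\begin{equation}
\label{moment}
\big\||p|^{-q/2}\psi(T)\big\|^2\leq C\mathcal{E}e^{\Lambda T}.
\end{equation}
\end{theorem}

The constant comes from the following uncertainty inequality. Its extremal will later give the shape of the asymptotically optimal pulse.

\begin{lemma}
\label{uncertainty}
For $0\leq q<1$ and every Schwartz function $a$,
\begin{equation}
\label{pv}
\left|\,{\rm p.v.}\!\int\frac{|x|^q|a|^2}{x}dx\right|\leq2\big\||x|^{q/2}a\big\|\,\big\||x|^{q/2}a'\big\|.
\end{equation}
For $q=0$ the integral is continuous on $H^1(\mathbb{R})$, and it equals $2\|a\|\|a'\|$ for some real nonzero $a\in H^1(\mathbb{R})$.
\end{lemma}

\begin{IEEEproof}
By the Cauchy--Schwarz inequality it suffices to treat real $a$. Let $f$ and $g$ be its even and odd parts. In this proof we use the product $\langle f,g\rangle=\int_0^\infty x^qfg\,dx$ and its norm. The integral in (\ref{pv}) is $4\langle f,g/x\rangle$. Since $g(0)=0$, integration by parts gives
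\begin{gather*}
\langle f,g/x\rangle=-\langle f',g\rangle-\langle f,g'-(1-q)g/x\rangle,\\
\|g'-(1-q)g/x\|=\|g'\|.
\end{gather*}
The second line is the classical identity behind Hardy's inequality. Hence
\begin{align*}
|\langle f,g/x\rangle|&\leq\|f'\|\|g\|+\|f\|\|g'\|\\
&\leq(\|f\|^2+\|g\|^2)^{1/2}(\|f'\|^2+\|g'\|^2)^{1/2},
\end{align*}
which is (\ref{pv}). For $q=0$, continuity follows from $\|g/x\|\leq2\|g'\|$. Take $f=xK_1(x)$ and $g=xK_0(x)$ for $x>0$, with $K_j$ the modified Bessel functions. Then $a\in H^1(\mathbb{R})$, $f'=-g$ and $g'-g/x=-f$. So $\langle f,g/x\rangle=\|f\|^2+\|g\|^2=\|f'\|^2+\|g'\|^2$, and equality holds.
\end{IEEEproof}

In Appendix \ref{appendix1} we apply (\ref{pv}) separately to waves moving right and left, and obtain a resolvent estimate.

\begin{lemma}
\label{resolvent}
Let $0<q<1$, $\nu>0$ and $0<c<\sqrt{1-q^2}$. There is $R\geq1$ such that the weight $w=(1+|x/R|^q)^{1/2}$ satisfies
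\begin{equation}
\sup_{E\in\mathbb{R}}\big\|w(H_0-E-i\nu)^{-1}w^{-1}\big\|\leq\frac{1}{c\nu}.
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{thirdlaw}]
Put $d=D/2$ and $\mu=\Lambda/2$. Subtracting $d$ from $V$ changes only a phase, so we assume $\|V\|\leq d$. We continue the evolution with $V=0$ for $t>T$. Choose $c<\sqrt{1-q^2}$ such that $c\mu>d\sqrt{1-c^2}$, and set $\beta=cd/\sqrt{1-c^2}$ and $\nu=\beta+\mu$. Since $V(t,x)$ is self-adjoint,
\begin{equation}
\label{gap}
\|\beta-iV\|\leq\sqrt{\beta^2+d^2}=c\beta+d\sqrt{1-c^2}<c\nu.
\end{equation}
We write (\ref{Schrodinger}) in the form
\begin{gather}
\label{Duhamel}
\psi=e^{-(\beta+iH_0)t}\psi(0)+\mathcal{G}(\beta-iV)\psi,\\
(\mathcal{G}F)(t)=\int_0^te^{-(\beta+iH_0)(t-s)}F(s)\,ds.\nonumber
\end{gather}

Take $w$ from Lemma \ref{resolvent}, and let $X$ be the space with norm
\begin{equation*}
\|F\|_X^2=\int_0^\infty e^{-2\mu t}\|wF(t)\|^2dt.
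\end{equation*}
As in Kato's theory of smooth operators \cite{Kato66}, we use Plancherel's theorem in time. On the Fourier transform of $e^{-\mu t}F$, the operator $\mathcal{G}$ acts as $-i(H_0-E-i\nu)^{-1}$. This acts trivially on $\mathcal{A}$, so $\mathcal{G}$ has norm at most $1/(c\nu)$ on $X$. Since $V$ commutes with $w$, (\ref{gap}) shows that $\mathcal{G}(\beta-iV)$ is a strict contraction on $X$.

The first term of (\ref{Duhamel}) has $X$-norm at most $C\sqrt{\mathcal{E}}$, because $w^2\leq2+x^2$, $\mathcal{E}\geq1$, and free evolution sends $x$ to $x+tp$. Thus (\ref{Duhamel}) has a solution of $X$-norm at most $C\sqrt{\mathcal{E}}$. The operator $\mathcal{G}(\beta-iV)$ is also a strict contraction on the larger space with $w=1$, which contains $\psi$. So this solution is $\psi$.

Finally, we use the fractional Hardy inequality \cite{Herbst77}, which in one dimension states that $\||p|^{-s}\phi\|\leq C_s\||x|^s\phi\|$ for $0<s<1/2$. The momentum distribution is constant after time $T$. For $T\leq t\leq T+1$ it follows that $\||p|^{-q/2}\psi(T)\|\leq C\|w\psi(t)\|$. Squaring and integrating over this interval gives (\ref{moment}).
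\end{IEEEproof}

Since $\||p|^{q/2}\varphi_0^\gamma\|^2\leq\gamma^{-q}$, the Cauchy--Schwarz inequality and (\ref{moment}) give $P_0\leq C\gamma^{-q}e^{\Lambda T}$. Suppose that $DT\leq r\ln\gamma$ with $0<r<1$ fixed. The choice $q^2=1-r^{2/3}$ yields
\begin{equation}
\label{converse}
P_0\leq\gamma^{-(1-r^{2/3})^{3/2}+o(1)},
\end{equation}
uniformly over ancillas and controls. This proves the lower bounds of Theorem \ref{main}. It also shows that below the threshold the fidelity vanishes as a power of $\gamma$.

Theorem \ref{thirdlaw} does not refer to a target state. Taking $q$ small, we see that for every $D'>D$ the probability of a kinetic energy below $e^{-2D'T}$ tends to zero exponentially in $T$. This is an exponential bound of the kind asked for in \cite{Stefanatos17}, for all systems of the form (\ref{Schrodinger}).

\subsection{Bragg Pulses}

The impulses in \cite{SL}, like those of delta-kick cooling \cite{Ammann97}, multiply the wavefunction by a quadratic phase. We produce such phases by resonant scattering from a shallow lattice. Repeated Bragg scattering is a known way to transfer large momenta \cite{Malinovsky03}. Here the momentum transferred is proportional to the position, so the lattice acts as a lens.

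An \emph{envelope} is a function $a(z,\pm)$ of $z=\ln|x|$ and of the side $\pm={\rm sgn}\,x$. We write
\begin{equation}
[\alpha,a](x)=e^{i\alpha x^2/2}|x|^{-1/2}a(\ln|x|,{\rm sgn}\,x).
\end{equation}
The map $a\mapsto[\alpha,a]$ is unitary. Shifting $a$ by $\Delta$ in $z$ expands $[0,a]$ by $e^\Delta$. We denote by $\Pi$ the exchange of the two sides, and call $a$ even if $\Pi a=a$. Direct differentiation gives
\begin{multline}
\label{identity}
(i\partial_t-H_0)[\alpha,a]=\big[\alpha,\;i(\partial_t+\alpha\partial_z)a+Qa\\
-\tfrac12(\dot\alpha+\alpha^2)e^{2z}a\big],
\end{multline}
where $Q=\frac12e^{-2z}(\partial_z-\frac12)(\partial_z-\frac32)$. A \emph{beam} is a solution of $\dot\alpha+\alpha^2=0$. It is either at rest, $\alpha=0$, or of the form $\alpha=1/(t-s)$, with focal time $s$.

We couple several beams $\alpha_j$ so that their envelopes obey
\begin{equation}
\label{envelope}
\partial_ta+A(t)\partial_za=Wa,\qquad A={\rm diag}(\alpha_j),
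\end{equation}
with $W$ real and antisymmetric. Two kinds of pulses are used.

\emph{Scalar pulses.} There are two beams, and $W=\Omega(t,z)J$, where $J(a_0,a_1)=(-a_1,a_0)$ and $|\Omega|\leq D/4$. The functions $\alpha_0$, $\alpha_1$, $1/(\alpha_1-\alpha_0)$, $\Omega_t$, $\Omega_z$ and $\Omega_{zz}$ are smooth and bounded. The associated wave is $[\alpha_0,a_0]+[\alpha_1,a_1]$, and the control is
\begin{equation}
\label{scalar}
V=\frac D2-2\Omega(t,\ln|x|)\sin\frac{(\alpha_1-\alpha_0)x^2}{2}.
\end{equation}

\emph{Multilevel pulses.} Finitely many beams are carried by orthonormal ancilla levels $e_j$. The matrix $W$ depends only on $t$ and on the side, is piecewise continuous, and has norm at most $D/2$. The wave is $\sum_j[\alpha_j,a_j]e_j$, and the control is
\begin{equation}
\label{multilevel}
V_{jk}=\frac D2\delta_{jk}+iW_{jk}e^{i(\alpha_j-\alpha_k)x^2/2}.
\end{equation}
Beam $j$ may pass through its focus, provided that row and column $j$ of $W$ vanish in a window $|t-s_j|<\delta$ inside the pulse. In (\ref{envelope}) we then replace $\alpha_j$ by zero during the window, and replace $a_j$ by $\Pi a_j$ at its end. For the rest of the pulse, $-ie_j$ takes the place of the basis vector $e_j$.

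Both controls are admissible. We omit the phase $e^{-iDt/2}$ from now on. The following estimate is proved in Appendix \ref{appendix2}.

\begin{lemma}
\label{validity}
Let the initial envelope $a(0)$ of a pulse be smooth and compactly supported in $z\geq\ln\rho$, with $\rho\geq1$. Then (\ref{Schrodinger}) takes the initial wave to the final wave given by (\ref{envelope}), with an $L^2$ error at most $C\rho^{-2}\|a(0)\|_{H^2}$. The constant depends only on $D$, the duration, the windows, the number of beams and the bounds on the coefficients.
\end{lemma}

The term $A\partial_z$ in (\ref{envelope}) produces the expansion, but it also detunes the pulse. The detuning is weak when the envelope is flat in $z$.

\begin{lemma}
\label{flat}
Let $W$ be independent of $z$.

(i) Deleting $A\partial_z$ from (\ref{envelope}) changes the final envelope by at most $\|\partial_za(0)\|\int\|A\|dt$.

(ii) Let $W$ also be independent of the side, and let a solution of $\dot u=Wu$ join two coordinate vectors $u_{\rm in}$ and $u_{\rm out}$. Take $a(0)=fu_{\rm in}$, with $f$ even if some beam passes through its focus. Then the final component along $u_{\rm out}$ is
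\begin{equation}
\label{shift}
f(\cdot-\Delta)+O(\|f''\|),\qquad\Delta=\int u^TAu\,dt.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The Fourier transform in $z$ gives the unitary evolution $\partial_t\hat a=(W-i\xi A)\hat a$. The reflections are unitary and independent of $\xi$, and in case (ii) they act trivially. Duhamel's formula gives (i). Iterating it once, we find that the amplitude from $u_{\rm in}$ to $u_{\rm out}$ is $1-i\xi\Delta+O(\xi^2)=e^{-i\xi\Delta}+O(\xi^2)$, uniformly in $\xi\in\mathbb{R}$. This gives (ii).
\end{IEEEproof}

The other components are only small to first order. We remove them by averaging, a device familiar from quantum gate synthesis \cite{Campbell17}, and return to a single control at the end. For a given ancilla, let $\mathcal{C}(T)$ be the convex hull of the operators $e^{i\theta}U$, where $\theta$ is real and $U$ is an admissible propagator of duration $T$. Its elements have norm at most one, and $\mathcal{C}(T)\mathcal{C}(T')\subset\mathcal{C}(T+T')$. Errors therefore at most add under composition.

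Within $\mathcal{C}(T)$ we may \emph{discard} components. If a scalar pulse starts from $(f,0)$, reversing the sign of $\Omega$ turns the solution $(a_0,a_1)$ into $(a_0,-a_1)$. Half the sum or half the difference of the two propagators retains just one component, up to the error of Lemma \ref{validity}. If a multilevel pulse starts in a certain set of levels, let $Z$ equal $1$ on these levels and $-1$ on the others. The control $ZVZ$ is admissible, and $(U+ZUZ)/2$ retains just these levels.

\subsection{Fast Expansion of Flat Envelopes}

Call a rate $\lambda>0$ \emph{attainable} if there are $\Delta>0$ and $C$ with the following property. For each integer $k\geq1$, some operator in $\mathcal{C}(T)$ with $T\leq k\Delta/\lambda+C$ takes $[0,f]e_0$ to $[0,f(\cdot-k\Delta)]e_0$, with error at most
\begin{equation}
\label{attainable}
C\left(\|f'\|+k\|f''\|+k\rho^{-2}\|f\|_{H^2}\right),
\end{equation}
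for all $\rho\geq1$ and all smooth $f$ compactly supported in $z\geq\ln\rho$.

\begin{lemma}
\label{rates}
Every $\lambda<D/C_0$ is attainable with scalar potentials. Every $\lambda<D$ is attainable with a finite-dimensional ancilla.
\end{lemma}

\begin{IEEEproof}
The last term of (\ref{attainable}) accounts for Lemma \ref{validity}, so we work with (\ref{envelope}).

\emph{Scalar potentials.} A \emph{transfer pulse} has $\Omega=D/4$ and duration $h=2\pi/D$, so that $u=(\cos\Omega t,\sin\Omega t)$ moves from the first beam to the second. Take $\alpha_0=1/(t+h+\delta)$ and $\alpha_1=1/(t+\delta)$ on $[0,h]$, with $\delta>0$, and discard the first component. Since $\alpha_1(h)=\alpha_0(0)$, this pulse can be repeated. By (\ref{shift}), each repetition has error $O(\|f''\|)$ and shift
\begin{equation*}
\Delta=\int_0^{2h}\frac{\sin^2\Omega t}{t+\delta}dt.
\end{equation*}
As $\delta\to0$ we have $\Delta/h\to D/C_0$. Fix $\delta$ with $\Delta/h>\lambda$. One further transfer pulse with $\alpha_0=0$ starts the sequence, and one with $\alpha_1=0$ ends it. By Lemma \ref{flat}(i) they cost $O(\|f'\|)$.

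\emph{Ancilla, even $f$.} Rescale the extremal of Lemma \ref{uncertainty} so that its norm is $1$ and the norm of its derivative is $D/2$. Its principal value integral is then $D$. Reduce its amplitude slightly and approximate it in $H^1$. We obtain a real smooth function $g$, constant near zero and supported in some interval $[-r,r]$, with
\begin{equation*}
\|g\|<1,\quad\|g'\|<\frac D2,\quad I={\rm p.v.}\!\int\frac{g^2(t)}{t}dt>\lambda.
\end{equation*}
Choose $\zeta\in C_c^\infty(0,1)$ with $0\leq\zeta\leq1$ and $I\int\zeta^2>\lambda$. Level $e_0$ is at rest. Levels $e_1,\ldots,e_m$ carry beams with focal times $s_j=j\tau/m$. For $-r\leq t\leq\tau+r$ set
\begin{gather*}
u_j(t)=\sqrt{\tau/m}\;\zeta(j/m)\,g(t-s_j),\quad j\geq1,\\
S=\sum_{j\geq1}u_j^2,\qquad u_0=\sqrt{1-S}.
\end{gather*}

For fixed $\tau$ and $m\to\infty$, the following Riemann sums converge uniformly in $t$. The sum $S$ tends to $\int\zeta^2(s/\tau)g^2(t-s)ds\leq\|g\|^2<1$. Its derivative tends to the derivative of this convolution, which is $O(1/\tau)$. The sum $\sum_{j\geq1}\dot u_j^2$ has a limit at most $\|g'\|^2$. We can therefore fix first $\tau$ and then $m$ so large that $S<1$ and
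\begin{gather}
\label{speed}
|\dot u|\leq\frac D2\sqrt{1-\frac{\tau}{m}g^2(0)},\\
\label{gain}
\Delta:=I\,\frac\tau m\sum_{j=1}^m\zeta^2(j/m)>\lambda(\tau+2r).
\end{gather}

Take $\delta<r$ so small that the windows are disjoint and $g$ is constant on $[-\delta,\delta]$. Let $\tilde u$ be $u$ with component $j$ set to zero during window $j$, and define
\begin{equation*}
W=(\dot u\tilde u^T-\tilde u\dot u^T)/|\tilde u|^2.
\end{equation*}
During window $j$ we have $\dot u_j=0$, so row and column $j$ of $W$ vanish. Moreover $\dot u\cdot\tilde u=\dot u\cdot u=0$. Hence $Wu=\dot u$, and $\|W\|=|\dot u|/|\tilde u|\leq D/2$ by (\ref{speed}). The path $u$ begins and ends at level $e_0$, and $\int u^TAu\,dt$ is the number $\Delta$ in (\ref{gain}). We discard the other levels and repeat the pulse $k$ times. Lemma \ref{flat}(ii) gives (\ref{attainable}).

\emph{Ancilla, general $f$.} Add a second level $e_0'$ at rest. We use a preliminary pulse, in which $e_1$ carries a focusing beam, and describe it with $A\partial_z$ deleted. Rotate by $\pi/4$ in the plane $(e_0,e_1)$, let the beam pass through its focus, and rotate back. The envelopes change as
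\begin{equation*}
(f,0)\to\frac{(f,f)}{\sqrt2}\to\frac{(f,\Pi f)}{\sqrt2}\to(f_{\rm even},-f_{\rm odd}).
\end{equation*}
Then rotate by $\mp\pi/2$ in the plane $(e_1,e_0')$ on the side $\pm$. The result is $f_{\rm even}e_0+{\rm sgn}(x)f_{\rm odd}e_0'$, and both components are even. Apply two copies of the preceding construction on orthogonal sets of levels. Finally, undo the preliminary pulse by performing the inverse steps in reverse order. The two extra pulses take a fixed time and cost $O(\|f'\|)$ by Lemma \ref{flat}(i).
\end{IEEEproof}

\subsection{The Complete Protocol}

We need of the order of $\ln\gamma$ pulses, so (\ref{attainable}) is not small for a fixed envelope. We therefore stretch the envelope in $z$ before the fast expansion, and restore it afterwards. Together with Lemma \ref{rates}, the next statement completes the proof of Theorem \ref{main}.

\begin{lemma}
If $\lambda$ is attainable, the requirement of Problem \ref{problem1} can be met with the same ancilla in time at most $(1+o(1))\ln\gamma/\lambda$.
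\end{lemma}

\begin{IEEEproof}
Put $L=\ln\gamma$ and fix a small $\eta>0$. For $n\leq N$ choose smooth envelopes $\Phi_n$, supported in $|z|\leq Y$ with $Y\geq1$, such that $\|[0,\Phi_n]-\varphi_n\|\leq\eta$. Write
\begin{equation*}
f_{y,\kappa}(z)=\kappa^{-1/2}\Phi_n((z-y)/\kappa).
\end{equation*}
Let $0<\ell\leq\min(1,D/4\pi)$. Constants $C$ below are independent of $\ell$ and $\gamma$, while $C_\ell$ may depend on $\ell$. No control will depend on $n$. We omit $e_0$, and collect the errors of Lemma \ref{validity} at the end.

\emph{Step 1: leaving the origin.} Free flight for a time $t_0$ expands $\varphi_n$ by $b=\sqrt{1+t_0^2}$, and multiplies it by $e^{it_0x^2/2b^2}$ and by a phase $e^{i\theta_n}$ \cite{Chen10a}. The state is then within $\eta$ of $e^{i\theta_n}[t_0/b^2,f_{\ln b,1}]$. We shall take $b\geq L^{2/3}$, so for large $\gamma$ this beam stays in $[0,\ell/4]$. Two transfer pulses move the envelope to the beam $1/(t-t_0+1/\ell)$, which stays in $[\ell/2,\ell]$, and from there to rest. By Lemma \ref{flat}(i) we reach $e^{i\theta_n}[0,f_{\ln b,1}]$ with a further error $C\ell$.

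\emph{Step 2: changing the width.} We claim that for $\kappa\geq1$ and either sign, a scalar pulse of duration at most $4\pi^2/D$ acts on the component at rest as
\begin{equation}
\label{stretch}
f_{y,\kappa}\mapsto f_{y+3\ell/8,\;\kappa\pm\ell/(16Y)}+O(\ell^2/\kappa^2).
\end{equation}
Fix $\chi\in C_c^\infty(\mathbb{R})$ with $\chi(s)=s$ on $[-Y,Y]$ and $|\chi|\leq2Y$. Put
\begin{equation*}
v(z)=\frac38\pm\frac{1}{16Y}\chi\Big(\frac{z-y}{\kappa}\Big)\in\Big[\frac14,\frac12\Big].
\end{equation*}
The function $\Gamma(\vartheta)=\int_0^1\sin^2(\vartheta\sin\pi s)ds$ vanishes at zero and has positive derivative on $(0,\pi/2]$. Also $\Gamma(\pi/2)>1/2$, by comparison of $\sin\pi s$ with $2\min(s,1-s)$. Hence $\vartheta(z)=\Gamma^{-1}(v(z))$ is smooth, with $j$th derivative $O(\kappa^{-j})$.

Take $\alpha_0=0$ and $\alpha_1=1/(t+t_1)$, where $t_1=2\pi^2/(D\ell)$. Let $\sigma=\ln(1+t/t_1)$ run from $0$ to $\ell$, and set
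\begin{equation*}
\theta=\vartheta(z)\sin(\pi\sigma/\ell),\qquad\Omega=\partial_t\theta.
\end{equation*}
Then $|\Omega|\leq\pi^2/(2\ell t_1)=D/4$, and the duration is $t_1(e^\ell-1)\leq4\pi^2/D$. The substitution $a=e^{\theta J}\tilde a$ is the identity at both ends. It turns (\ref{envelope}) into
\begin{equation*}
\partial_\sigma\tilde a=-\mathcal{L}(\sigma)\tilde a,\qquad\mathcal{L}\tilde a=\mathbf{n}\,\partial_z(\mathbf{n}\cdot\tilde a),
\end{equation*}
where $\mathbf{n}=(\sin\theta,\cos\theta)$. This evolution is unitary. For $\tilde a(0)=(f,0)$ with $f=f_{y,\kappa}$, we have $\|\mathcal{L}(\sigma)\mathcal{L}(\sigma')\tilde a(0)\|\leq C\kappa^{-2}$. Duhamel's formula, iterated once, gives
\begin{equation*}
\tilde a(\ell)=\tilde a(0)-\int_0^\ell\mathcal{L}(\sigma)\tilde a(0)\,d\sigma+O(\ell^2/\kappa^2).
\end{equation*}
The first component of the integral is
\begin{equation*}
\int_0^\ell\sin\theta\,\partial_z(f\sin\theta)\,d\sigma=\ell\left(vf'+\tfrac12v'f\right).
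\end{equation*}
By Taylor's formula, $f-\ell(vf'+v'f/2)$ agrees with the right side of (\ref{stretch}) up to $O(\ell^2/\kappa^2)$. We discard the second component, and the claim follows.

\emph{Step 3: composition.} After Step 1, apply (\ref{stretch}) $k_0=\lfloor L^{2/3}\rfloor$ times with the plus sign. The width becomes $\kappa_*=1+k_0\ell/(16Y)$. Next shift by $k\Delta$ at the attainable rate. Then apply (\ref{stretch}) $k_0$ times with the minus sign. Choose the integer $k$ and $b\in[L^{2/3},e^\Delta L^{2/3})$ so that
\begin{equation*}
\ln b+\tfrac34k_0\ell+k\Delta=L.
\end{equation*}
The final envelope is $f_{L,1}$, and $[0,f_{L,1}]$ is within $\eta$ of $\varphi_n^\gamma$. The total time satisfies $T\leq L/\lambda+O(L^{2/3})$.

The errors in (\ref{stretch}) sum to at most
\begin{equation*}
C\sum_{j\geq0}\frac{\ell^2}{(1+j\ell/(16Y))^2}\leq C\ell.
\end{equation*}
The first two terms of (\ref{attainable}) are at most $C(\kappa_*^{-1}+L\kappa_*^{-2})\leq C_\ell L^{-1/3}$. All the envelopes $f_{y,\kappa}$ that occur are bounded in $H^2$ and supported in $z\geq\ln b-Y$, since $y-Y\kappa$ increases at every step. For fixed $\ell$ the pulses of Steps 1 and 2 satisfy the hypotheses of Lemma \ref{validity} uniformly. Its errors and the last term of (\ref{attainable}) thus total at most $C_\ell Lb^{-2}\leq C_\ell L^{-1/3}$. Taking first $\ell$ small and then $\gamma$ large, we obtain $B\in\mathcal{C}(T)$ with
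\begin{equation*}
\|B\varphi_n-e^{i\theta_n}\varphi_n^\gamma\|\leq3\eta,\qquad n\leq N.
\end{equation*}

\emph{Step 4: a single control.} It follows that
\begin{equation*}
\sum_{n=0}^N\left(1-{\rm Re}\langle e^{i\theta_n}\varphi_n^\gamma,B\varphi_n\rangle\right)\leq3(N+1)\eta.
\end{equation*}
The left side is affine in $B$. So the inequality also holds for one of the operators $e^{i\theta}U$ of which $B$ is an average. Every term of the sum is nonnegative, hence this control has $P_n\geq(1-3(N+1)\eta)^2$ for all $n\leq N$. For small $\eta$ this is at least $1-\varepsilon$.
\end{IEEEproof}

\section{CONCLUSION AND FUTURE WORK}

At fixed depth and fixed accuracy on finitely many levels, the time needed for a large expansion is logarithmic in $\gamma$. The leading term $\hbar\ln\gamma/D$ cannot be lowered by any ancilla, and suitable ancillas achieve it. A bound on the depth is thus much weaker than the bound on the transient energy studied in \cite{Chen10b,SL}. The atoms must still travel a distance of order $\gamma$, but they can draw the necessary kinetic energy from a shallow moving lattice.

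The constructions establish a limit of principle. They use lattice periods as short as order $1/\gamma$. They also control populations only: the small fraction of atoms that is lost may be hot, and we make no claim about the final mean energy.

We have not determined the best constant for scalar potentials, which lies between $1$ and $C_0$. Other open questions are whether the exponent in (\ref{converse}) is sharp, whether exact transfer is possible in logarithmic time, and how the time grows when the spatial resolution is limited.

\appendices
\section{}
\label{appendix1}

We prove Lemma \ref{resolvent}. For a Fourier multiplier $h(p)$ with convolution kernel $\check h$, put $h^w=wh(p)w^{-1}$. The subadditivity of $|x|^q$ gives $|w(x)/w(y)-1|\leq R^{-q}|x-y|^q$. By Young's inequality,
\begin{equation}
\label{commutator}
\|h^w-h(p)\|\leq R^{-q}\int|x|^q|\check h(x)|\,dx.
\end{equation}
Write $E+i\nu=k^2/2$ with $k=k_1+ik_2$ and $k_1,k_2>0$, so that $k_1k_2=\nu$. The resolvent is the multiplier
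\begin{equation*}
G=G_++G_-,\qquad G_\pm(p)=\frac{1}{k(\pm p-k)},
\end{equation*}
and its kernel is $ie^{ik|x|}/k$. Let $M\geq1$.

If $k_1\leq M$, then $|k|\geq k_2\geq\nu/M$, and (\ref{commutator}) gives
\begin{equation}
\label{low}
\|G^w\|\leq\nu^{-1}+2R^{-q}(M/\nu)^{2+q}.
\end{equation}

Now let $k_1>M$. For a Schwartz function $a$, integration by parts and (\ref{pv}) give
\begin{align*}
\|w(a'+k_2a)\|^2&=\|wa'\|^2+k_2^2\|wa\|^2-k_2\!\int(w^2)'|a|^2\\
&\geq\|wa'\|^2+k_2^2\|wa\|^2-2qk_2\|wa\|\|wa'\|\\
&\geq(1-q^2)k_2^2\|wa\|^2.
\end{align*}
We have $(p-k)(e^{ik_1x}a)=-ie^{ik_1x}(a'+k_2a)$ and $|k|k_2\geq\nu$. This bounds $G_+^w$, and by reflection $G_-^w$:
\begin{equation}
\label{oneway}
\|G_\pm^w\|\leq\frac{1}{\nu\sqrt{1-q^2}}.
\end{equation}

It remains to add the two terms without losing a factor of two. Take $\chi\in C_c^\infty(-1,1)$ with $0\leq\chi\leq1$ and $\chi=1$ on $[-1/2,1/2]$. Put $\chi_\pm(p)=\chi(\pm p/k_1-1)$. Then
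\begin{equation*}
G^w=\sum_\pm\chi_\pm^wG_\pm^w\chi_\pm^w+\sum_\pm r_\pm^w,\qquad r_\pm=(1-\chi_\pm^2)G_\pm.
\end{equation*}
In the variable $y=\pm p/k_1-1$,
\begin{equation*}
r_\pm=\frac{1}{kk_1}\cdot\frac{1-\chi^2(y)}{y-ik_2/k_1}.
\end{equation*}
The last fraction is bounded in $H^2(dy)$, uniformly in $k$. By the Cauchy--Schwarz inequality, its inverse Fourier transform is uniformly bounded in $L^1((1+|x|^q)dx)$. Rescaling by $k_1\geq1$ does not increase this norm, so (\ref{commutator}) gives $\|r_\pm^w\|\leq CM^{-2}$. In the same way, $\|\chi_\pm^w-\chi_\pm(p)\|\leq CR^{-q}$.

The supports of $\chi_+$ and $\chi_-$ are disjoint. The operator $\sum_\pm\chi_\pm(p)G_\pm^w\chi_\pm(p)$ is therefore block diagonal, and it obeys the bound (\ref{oneway}). Altogether
\begin{equation}
\label{high}
\|G^w\|\leq\frac{1+CR^{-q}}{\nu\sqrt{1-q^2}}+\frac{C}{M^2},
\end{equation}
where $C$ depends only on $q$ and $\chi$. Choosing first $M$ and then $R$ large makes both (\ref{low}) and (\ref{high}) at most $1/(c\nu)$.

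\section{}
\label{appendix2}

We prove Lemma \ref{validity}. The system (\ref{envelope}) has bounded speeds, so its solution stays compactly supported in $z\geq\ln\rho-C$. Differentiating twice in $z$ and using Gronwall's inequality gives $\|a(t)\|_{H^2}+\|\partial_ta(t)\|\leq C\|a(0)\|_{H^2}$. Call a term \emph{small} if its $L^2$ norm is at most $C\rho^{-2}\|a(0)\|_{H^2}$. In particular, $Qa_j$ is small.

The propagator of (\ref{Schrodinger}) is unitary. It is thus enough to find a function that differs from the wave by small terms at both ends, has a bounded number of small jumps, and has a small residual under $i\partial_t-H_0-(V-D/2)$.

For a scalar pulse, (\ref{identity}), (\ref{envelope}) and (\ref{scalar}) show that the residual of the wave is
\begin{equation*}
\sum_j[\alpha_j,Qa_j]+[2\alpha_1-\alpha_0,-i\Omega a_1]+[2\alpha_0-\alpha_1,i\Omega a_0].
\end{equation*}
Each of the last two terms has the form $[\alpha,F]$ with
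\begin{equation*}
\dot\alpha+\alpha^2=2(\alpha_1-\alpha_0)^2.
\end{equation*}
For each of them, add to the wave the small correction
\begin{equation*}
\big[\alpha,\;e^{-2z}(\alpha_1-\alpha_0)^{-2}F\big].
\end{equation*}
The last term of (\ref{identity}), applied to this correction, cancels $[\alpha,F]$. Its other terms carry a factor $e^{-2z}$ and contain at most one $t$-derivative or two $z$-derivatives of $F$, so they are small. The product of the correction with $V-D/2$ is also small.

For a multilevel pulse, the residual outside the windows is $\sum_j[\alpha_j,Qa_j]e_j$, which is small. During its window, level $j$ is uncoupled. We let that component evolve freely, so that its residual is zero. Comparing the Gaussian integral kernels on the two sides verifies the identity
\begin{equation*}
e^{-2i\delta H_0}e^{-ix^2/2\delta}=-ie^{ix^2/2\delta}\,\Pi\,e^{2i\delta H_0}.
\end{equation*}
Moreover, $\|(e^{2i\delta H_0}-1)[0,a_j]\|\leq2\delta\|Qa_j\|$. The component therefore enters the window as $[-1/\delta,a_j]e_j$ and leaves it as $[1/\delta,\Pi a_j](-ie_j)$ plus a small term. This is the rule prescribed after (\ref{multilevel}), and the proof is complete.

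\end{document}
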